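# When can the missing entries of a pairwise comparison matrix be optimised one at a time?

Claude

*Autonomous unpublished manuscript*

> "*Of course, the method still may have fixed points that are not global minima.*"
>
> (Václav Voráček and Tomáš Werner: *Convergence of some convex message passing algorithms to a fixed point*)

**Abstract.** The lexicographically optimal completion of a pairwise comparison matrix is an analogue of the nucleolus. We study the corresponding analogue of the kernel: the completions that cannot be improved by changing a single estimate. They can be found without linear programming, by repeatedly replacing an estimate with the geometric mean of its largest and smallest indirect estimates. This iteration is proved to converge to the lexicographically optimal completion, for all data and starting values, if and only if every cycle of the comparison graph is dominating. For every graph, its limit still minimises the Koczkodaj inconsistency index. With $n$ alternatives, the optimality gap of the worst triad shrinks geometrically at a rate $\rho_n = 1-(8+o(1))/n^3$ per sweep. The rate is given by a trigonometric equation and is attained exactly for infinitely many $n$.

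*Keywords*: coordinate descent; incomplete pairwise comparisons; inconsistency; kernel; nucleolus

***MSC* class**: 90B50, 90C47, 91B08

***JEL* classification number**: C44, D71

## 1 Introduction

#### Triads and missing judgements

A pairwise comparison matrix records how many times one alternative is preferred to another (Saaty, 1977). Each third alternative $k$ provides an indirect estimate $a_{ik}a_{kj}$ of the entry $a_{ij}$, and the two usually disagree. The index of Koczkodaj (1993), as extended by Duszak and Koczkodaj (1994), reports the largest such disagreement. If some judgements are missing, it is natural to choose them so that the disagreements are small. Csató and Bozóki (2026) survey the available methods.

#### Completions based on the worst triad

Bozóki et al. (2011) minimise the Koczkodaj index by linear programming (LP). Ágoston and Csató (2024) select one of the optimal solutions by minimising all triad inconsistencies lexicographically, in the manner of the nucleolus (Schmeidler, 1969). Their completion is unique exactly if the graph of known comparisons is connected. It also avoids certain ordinal violations of other methods (Csató, 2024).

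In general, this completion is computed from a sequence of LPs. Two special cases are known in which the entries can be handled separately. If no two missing entries share a row, the lexicographic problem splits into problems with one variable (Ágoston and Csató, 2024, Section 5). If the graph is chordal, filling in the entries in a suitable order minimises the Koczkodaj index (Furtado and Johnson, 2025, Theorem 11).

#### The question and the main results

Suppose that the solution for one missing entry is applied again and again to an arbitrary incomplete matrix. Where does this process lead?

Its fixed points balance, for each missing entry, the strongest objection that the estimate is too high against the strongest objection that it is too low. Hence they correspond to the kernel of a cooperative game (Davis and Maschler, 1965), and the process corresponds to the transfer scheme of Stearns (1968). The kernel is known to coincide with the nucleolus for convex games (Maschler et al., 1971). We are not aware of any study of the analogous question for completions.

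Three results are proved.

1. For a connected graph, the process always converges to the lexicographically optimal completion if and only if, for every cycle of the graph, each alternative outside the cycle has been compared with an alternative on it (Theorem 1).
2. For every graph, starting point and order of the entries, the Koczkodaj index converges to its global minimum. About $(n^3/8)\log(1/\varepsilon)$ sweeps reduce the optimality gap of the worst triad to an $\varepsilon$ fraction of its initial value (Theorem 2).
3. The rate in Theorem 2 is the exact worst-case rate for $n=11,15,19,\dots$ (Theorem 3).

#### Relation to other iterative methods

Cyclic coordinates are routinely used for the eigenvalue-optimal completion (Bozóki et al., 2010), where the objective function is smooth. Our objective is a maximum of affine functions. For such functions, Voráček and Werner (2024) prove that the same coordinate rule converges to a fixed point under a boundedness assumption. Their fixed point need not be optimal, and their estimates use exponentially large weights. Theorem 2 gives both optimality and a polynomial bound for the completion problem.

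Midrange iterations with variables on the *vertices* of a graph have been analysed for matrix balancing (Schulman and Sinclair, 2017) and Lipschitz learning (Amir et al., 2025; Gan, 2026). Cycles as a source of non-uniqueness, and concave comparison profiles such as the sine, are familiar from that literature. Here the variables belong to *pairs*, a triad may contain three of them, and an update can depend negatively on the other estimates. Our proof of Theorem 2 therefore tracks polygons of every length instead of individual entries.

#### Practical relevance

An update needs only a maximum, a minimum and a square root. The condition of Theorem 1 holds if every alternative misses at most two comparisons, and for the pattern of the best–worst method (Rezaei, 2015). For other patterns, Remark 2 provides a test that can certify the limit afterwards.

#### Structure

Section 2 fixes the notation, and Section 3 introduces the iteration. Section 4 characterises the graphs for which it finds the lexicographic optimum. Section 5 deals with the Koczkodaj index on arbitrary graphs, Section 6 presents the worst case, and Section 7 concludes.

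## 2 Preliminaries

Let $V=\{1,\dots,n\}$ be the set of alternatives, where $n\ge3$.

**Definition 2.1.** *Incomplete pairwise comparison matrix*: A matrix $\mathbf A=[a_{ij}]$ with unit diagonal such that, for all $i\ne j$, either $a_{ij}=1/a_{ji}>0$ (the pair $ij$ is *known*) or $a_{ij}=a_{ji}=\ast$ (the pair is *missing*).

**Definition 2.2.** *Graph representation*: The graph $G=(V,E)$ of $\mathbf A$ has the known pairs as its edges.

Completions will be written in logarithmic form.

**Definition 2.3.** *Completion*: A skew-symmetric real matrix $\mathbf b=[b_{ij}]$ with $b_{ij}=\log a_{ij}$ for every known pair.

For a completion $\mathbf b$, let
$$t_{ijk}=b_{ij}+b_{jk}+b_{ki}.$$
This is the difference between $b_{ij}$ and the *indirect estimate* $b_{ik}+b_{kj}$. It is invariant under cyclic shifts of the indices, changes sign if two indices are exchanged, and vanishes if two coincide. For any four indices,
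$$t_{jkl}=t_{ijk}+t_{ikl}+t_{ilj}. \tag{1}$$

**Definition 2.4.** *Triad inconsistency and the Koczkodaj index*: The inconsistency of the triad $\{i,j,k\}$ is $TI_{ijk}=\exp|t_{ijk}|$. With $\tau(\mathbf b)=\max_{i,j,k}t_{ijk}$, the Koczkodaj index is $KI(\mathbf b)=1-\exp(-\tau(\mathbf b))$.

**Definition 2.5.** *Lexicographically optimal completion*: Let $\theta(\mathbf b)$ list the inconsistencies of all triads from the largest to the smallest. A completion is lexicographically optimal if no completion has a lexicographically smaller vector $\theta$.

If $G$ is connected, there is exactly one such completion (Ágoston and Csató, 2024, Theorem 1).

## 3 Entrywise optimal completions

**Definition 3.1.** *Entrywise optimal completion*: A completion is entrywise optimal if changing the value of one missing pair cannot make $\theta$ lexicographically smaller.

The lexicographically optimal completion clearly has this property. Call a pair $ij$ *balanced* if
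$$\max_{k\ne i,j}t_{ijk}+\min_{k\ne i,j}t_{ijk}=0.$$
A missing pair is made balanced by the *update*
$$b_{ij}\leftarrow\frac12\Big[\max_{k\ne i,j}(b_{ik}+b_{kj})+\min_{k\ne i,j}(b_{ik}+b_{kj})\Big],\qquad b_{ji}\leftarrow-b_{ij}. \tag{2}$$

**Lemma 1.** *A completion is entrywise optimal if and only if every missing pair is balanced.*

*Proof.* The value of $b_{ij}$ affects only the $n-2$ triads containing $ij$. The largest of their inconsistencies is uniquely minimised by (2). As the other triads are fixed, (2) is also the unique lexicographically best value of $b_{ij}$. ∎

**Algorithm 1** (Entrywise completion)

1. Start from an arbitrary completion $\mathbf b^{(0)}$.
2. For $s=1,2,\dots$, obtain $\mathbf b^{(s)}$ from $\mathbf b^{(s-1)}$ by a *sweep*: apply (2) once to each missing pair, one after the other, always using the current values.

The order of the pairs is arbitrary and may change from sweep to sweep.

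**Example 1.** Ágoston and Csató (2024, Example 2) consider four alternatives with $a_{12}=2$, $a_{24}=8$ and $a_{23}=a_{34}=1$. On the original scale, the updates of the two missing entries are
$$x_{13}\leftarrow\sqrt{2x_{14}},\qquad x_{14}\leftarrow\sqrt{16x_{13}}.$$
They converge from any starting point to $x_{13}=4$ and $x_{14}=8$, the lexicographic optimum.

For a fixed order, the next lemma is a special case of Voráček and Werner (2024, Theorem 2.9). Their energy argument is included for completeness.

**Lemma 2.** *Algorithm 1 converges to an entrywise optimal completion.*

*Proof.* Sort the $Q=2\binom n3$ numbers $\pm t_{ijk}$, $i<j<k$, as $z_1\ge\dots\ge z_Q$, and let $\Psi=\sum_r2^{Q-r}z_r$. Since $z_{Q+1-r}=-z_r$, we have $\Psi\ge0$.

Consider an update that lowers $b_{ij}$ by $\delta>0$, exchanging $i$ and $j$ if necessary, and carry it out at unit speed. The numbers $t_{ijk}$ fall and their negatives rise. Until the end, the largest falling number exceeds every rising one. If its position is $r$, the derivative of $\Psi$ is at most $-2^{Q-r}+(2^{Q-r}-1)=-1$, apart from finitely many moments. Thus $\Psi$ drops by at least $\delta$.

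Consequently, the total size of all updates is finite and the iterates converge. Every missing pair is updated infinitely often, so it is balanced in the limit by continuity. ∎

The limit may depend on the starting point.

**Example 2.** Take the following matrix on the original scale, with the estimates in bold:
$$\begin{bmatrix}
1&1&\boldsymbol x&\boldsymbol x&\boldsymbol x\\
1&1&1&\mathbf 1&\mathbf 1\\
\boldsymbol{1/x}&1&1&2&1/2\\
\boldsymbol{1/x}&\mathbf 1&1/2&1&2\\
\boldsymbol{1/x}&\mathbf 1&2&1/2&1
\end{bmatrix}.$$
The indirect estimates of a missing entry are $x/2,\,1,\,2x$ in the first row and $1/2,\,x,\,2$ in the second. Hence the completion is entrywise optimal for every $1/2\le x\le2$. The ratio of the first two row geometric means is $x^{3/5}$, so these completions even give different rankings.

## 4 A necessary and sufficient condition for entrywise optimality to imply lexicographic optimality

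In Example 2, alternative 1 has not been compared with any member of the cycle $(3,4,5)$. This turns out to be the only obstacle.

**Definition 4.1.** *Dominating cycle*: A cycle of $G$ is dominating if every vertex outside it has a neighbour on it.

**Theorem 1.** *Let $G$ be connected. The lexicographically optimal completion is the only entrywise optimal completion of every matrix with graph $G$ if and only if every cycle of $G$ is dominating.*

Entrywise optimal completions are fixed by (2). By Lemma 2, the same condition therefore characterises the graphs on which Algorithm 1 always converges to the lexicographic optimum.

*Proof. Necessity*: Suppose that a cycle $C$ contains neither the vertex $v$ nor any of its neighbours. Choose a shortest such cycle, so that it has no chord in $G$. Label it $C=(1,\dots,N)$ and let $U=V\setminus C$. Let the known logarithmic entries be $1$ on $(1,2),\dots,(N-1,N),(N,1)$, and $0$ on the edges outside $C$.

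Define an auxiliary problem on $U\cup\{o\}$, where $o$ is a new alternative. Its known logarithmic entries are $0$ on the edges of $G$ inside $U$, together with $h_{vo}=1$ and $h_{uo}=0$ for all $u\in U\setminus\{v\}$. Let $\mathbf h$ be an entrywise optimal completion of this problem. For any $\varepsilon\ge0$ with $\varepsilon\tau(\mathbf h)\le1$, put
$$b_{ij}=\frac{N-2(j-i)}{N-2}\quad(1\le i<j\le N),$$
$$b_{uj}=\varepsilon h_{uo},\qquad b_{uu'}=\varepsilon h_{uu'}\qquad(u,u'\in U,\ j\in C).$$
This is a completion because $v$ has no neighbour on $C$. Its triads are of three kinds:

- if $i<j<k$ are on $C$, then $t_{ijk}=N/(N-2)>1$;
- if $j,k\in C$ and $u\in U$, then $t_{ujk}=b_{jk}\in[-1,1]$;
- if at most one vertex is on $C$, the value is $\varepsilon$ times that of the corresponding triad of $\mathbf h$, hence it lies in $[-1,1]$.

For a missing pair inside $C$, the extreme values of $t$ are $\pm N/(N-2)$, as both arcs between its endpoints contain a further vertex. For a missing pair $uj$ with $u\in U$ and $j\in C$, they are $\pm1$, given by the two neighbours of $j$ on $C$. For a missing pair inside $U$, they are $\varepsilon$ times the extreme values in $\mathbf h$.

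All missing pairs are thus balanced. Since $b_{v1}=\varepsilon$, there are infinitely many entrywise optimal completions.

*Sufficiency*: Let $\mathbf b\ne\mathbf b'$ be entrywise optimal, with triad values $t$ and $t'$. We find a cycle that is not dominating.

Let $\mathbf h=\mathbf b'-\mathbf b$, and let $D$ be the set of pairs on which $\mathbf h$ is non-zero. These pairs are missing. Let $\lambda$ be the largest value of $|t|$ or $|t'|$ on a triad containing a pair from $D$.

If $\lambda=0$, then $t=t'$ on all triads, so $h_{ik}=h_{ij}+h_{jk}$ for all $i,j,k$. Summing along the paths of $G$ gives $\mathbf h=\mathbf 0$, which is false. Hence $\lambda>0$, and by symmetry we may assume that it is attained in $\mathbf b$.

Say that $k$ *splits* the ordered pair $(i,j)$ if $t_{ijk}=\lambda$. Call $(i,j)$ *critical* if $h_{ij}>0$ and some vertex splits it. Two facts will be used.

- **(F1)** If $h_{ij}>0$ and $ij$ lies in a triad with $|t|=\lambda$, then $(i,j)$ is critical, because $ij$ is balanced. In particular, a critical pair exists.
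- **(F2)** If $k$ splits a critical pair $(i,j)$, then $h_{ik}+h_{kj}\ge h_{ij}>0$, because $t'_{ijk}\le\lambda=t_{ijk}$.

For each $v\in V$, define a directed graph $\Gamma_v$ on $\{j:vj\in D\}$ with an arc $j\to k$ whenever $t_{vjk}=\lambda$.

**I.** *Some $\Gamma_v$ contains a directed cycle.*

Assume that all of them are acyclic. Call a critical pair $(i,j)$ *terminal* if $h_{ik}\le0$ for every $k$ that splits it. If a critical pair $(i,j)$ is not terminal, (F1) gives a critical pair $(i,k)$ with $j\to k$ in $\Gamma_i$. As $\Gamma_i$ is acyclic, repeating this step leads to a terminal pair.

Let $(i,j)$ be any terminal pair, and let $S\neq\emptyset$ be the set of vertices that split it. For each $k\in S$, (F2) gives $h_{kj}>0$. So $(k,j)$ is critical by (F1), and $k\to i$ is an arc of $\Gamma_j$. Since $\Gamma_j$ is acyclic, we can choose $k\in S$ that receives no arc of $\Gamma_j$ from $S$.

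We claim that $(k,j)$ is terminal. Otherwise, there is a vertex $l$ with $t_{kjl}=\lambda$ and $h_{kl}>0$. By (1),
$$t_{ijl}+t_{ilk}=t_{ijk}+t_{kjl}=2\lambda.$$
Both terms on the left are at most $\lambda$, since $ij$ and $kl$ belong to $D$. Therefore $t_{ijl}=\lambda$, that is, $l\in S$. But $t_{jlk}=t_{kjl}=\lambda$ means that $l\to k$ in $\Gamma_j$, contrary to the choice of $k$.

Thus every terminal pair $(i,j)$ yields a terminal pair $(k,j)$ with $k\to i$ in $\Gamma_j$. This produces an infinite backward walk in a finite acyclic graph, a contradiction.

**II.** *A shortest directed cycle of $\Gamma_v$ is a cycle of $G$.*

Its length is at least three because $t_{vkj}=-t_{vjk}$. Take two consecutive arcs $j\to k\to l$. By minimality, $j\to l$ is not an arc, so $t_{vjl}<\lambda$. Then (1) gives
$$t_{jkl}=t_{vjk}+t_{vkl}-t_{vjl}>\lambda.$$
On the other hand, $vj,vk\in D$ implies, for every $u\neq j,k$,
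$$t_{jku}=t_{vjk}+t_{vku}+t_{vuj}\ge\lambda-\lambda-\lambda=-\lambda.$$
The pair $jk$ is not balanced, so it is known by Lemma 1. This applies to each arc of the cycle.

Every vertex $j$ of this cycle satisfies $vj\in D$, hence it is not adjacent to $v$. The cycle is not dominating. ∎

**Remark 1.** The condition says that deleting any vertex together with its neighbours leaves a forest. For independent missing entries, at most one vertex is left. The condition also holds for trees, cycles, complete multipartite graphs (including best–worst graphs), and all graphs with minimum degree at least $n-3$. In particular, Example 2 has the fewest possible alternatives.

**Remark 2.** The proof gives a test for any connected graph. Define a *tight wheel* of a completion as a vertex $v$, an oriented cycle $C$ of $G$ avoiding $v$ and its neighbours, and a number $\lambda>0$ such that

- $t_{vjk}=\lambda$ on every arc $(j,k)$ of $C$; and
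- $|t_{vju}|\le\lambda$ for all $j\in C$ and $u\in V$.

We have found a tight wheel of $\mathbf b$. It is also one of $\mathbf b'$: the values $t'_{vjk}$ along $C$ are at most $\lambda$, and their sum depends only on the known entries. Therefore, an entrywise optimal completion without a tight wheel is the only entrywise optimal completion, and so it is lexicographically optimal.

## 5 The case of an arbitrary graph: minimising the Koczkodaj index

The completions of Example 2 all have the same Koczkodaj index. We show that this is a general phenomenon. From now on $n\ge4$, and $G$ need not be connected.

**Definition 5.1.** *Polygon*: A polygon is a cyclic sequence $W=(v_1,\dots,v_N)$ of $|W|=N\ge2$ distinct alternatives. Its sides may be known or missing. Its value is $b(W)=b_{v_1v_2}+\dots+b_{v_Nv_1}$, which is zero if $N=2$.

Cutting a polygon into $N-2$ triads gives
$$b(W)\le(|W|-2)\,\tau(\mathbf b). \tag{3}$$
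The value of an oriented cycle $C$ of $G$ does not depend on the completion. Define
$$\mu=\max_C\frac{b(C)}{|C|-2},$$
with $\mu=0$ if $G$ is a forest. Then $0\le\mu\le\tau(\mathbf b)$ for every completion.

Let $\omega_n$ be the smallest positive root of
$$\sin\big((n-1)\omega\big)=2\sin\frac{(n-3)\omega}{2}, \tag{4}$$
and let $\rho_n=\cos\omega_n$.

**Theorem 2.** *For every incomplete pairwise comparison matrix of order $n\ge4$, every run of Algorithm 1 satisfies*
$$0\le\tau(\mathbf b^{(s)})-\mu\le\frac\pi2\,\rho_n^{\,s}\,\big(\tau(\mathbf b^{(0)})-\mu\big).$$
*Furthermore, $\rho_n\le\exp(-8/n^3)$ and $\rho_n=1-(8+o(1))/n^3$.*

The proof needs some trigonometric inequalities. Write $\omega=\omega_n$, $\rho=\rho_n$ and $\psi(x)=\sin(\omega x)$, so that
$$\psi(x-1)+\psi(x+1)=2\rho\,\psi(x). \tag{5}$$

**Lemma 3.** *The root $\omega$ exists, and the following hold for all $y,z\ge0$.*

*(a) $4n^{-3/2}<\omega<\pi/(2n-4)$ and $\omega^2=(16+o(1))/n^3$.*

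*(b) If $y+z\le n-3$, then $\psi(y)+\psi(z)\le\psi(y+z+2)$.*

*(c) If $n\ge8$ and $y+z\le n-4$, then $\psi(y)+\psi(z)\le\rho^2\psi(y+z+2)$.*

*Proof.* (a) The left side of (4) is the larger one for small positive arguments. At $\alpha=\pi/(2n-4)$, both sides are positive, and their squares are $1-\sin^2\alpha$ and $2(1-\sin\alpha)$. There the right side is larger, so $\omega$ exists and $\omega<\alpha$.

Put $u=(n-1)\omega/2<3\pi/8$. Equation (4) becomes
$$\sin u-\sin(u-\omega)=\sin u\,(1-\cos u). \tag{6}$$
The left side lies between $\omega\cos u$ and $\omega$, and the right side is at most $u^3/2$. Hence $\omega(1-u^2/2)\le u^3/2$, which rearranges to
$$\omega^2\ge\frac{16}{(n-1)^2(n+1)}>\frac{16}{n^3}.$$
As $n\to\infty$, we have $\omega\to0$, and then $u\to0$ by (6). Thus $\omega\sim u^3/2$, which gives the asymptotic formula.

(b) By (a), $\psi$ is positive and concave on $(0,n-1]$. For $0<x\le n-3$, let
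$$R(x)=\frac{\psi(x+2)}{2\psi(x/2)}.$$
Then $R(n-3)=1$ by (4), and
$$(\log R)'(x)\le\omega\cot(\omega x)-\frac\omega2\cot\frac{\omega x}2=-\frac\omega2\tan\frac{\omega x}2. \tag{7}$$
So $R$ is decreasing and $R\ge1$. The case $y+z=0$ is trivial. Otherwise, concavity gives
$$\psi(y)+\psi(z)\le2\psi\Big(\frac{y+z}2\Big)=\frac{\psi(y+z+2)}{R(y+z)}.$$

(c) It suffices to show that $R(n-4)\ge\rho^{-2}$. On $[n-4,n-3]$ we have $x\ge4$, so $\tan(\omega x/2)\ge2\tan\omega$. By (7) and the convexity of the tangent,
$$\log R(n-4)\ge\omega\tan\omega\ge2\int_0^\omega\tan x\,dx=-2\log\rho.\qquad∎$$

*Proof of Theorem 2.* For $c\ge0$, say that a completion has property $P(c)$ if every polygon satisfies
$$b(W)\le\mu\,(|W|-2)+c\,\psi(|W|-2). \tag{8}$$

**I.** *The starting point.* By Lemma 3(a), $\psi(x)\ge2\omega x/\pi$ on $[0,n-2]$. Together with (3), this shows that $\mathbf b^{(0)}$ has property $P(c_0)$, where
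$$c_0=\frac{\pi}{2\omega}\big(\tau(\mathbf b^{(0)})-\mu\big).$$

**II.** *One update.* Suppose that $\mathbf b$ has property $P(c)$ and the pair $ij$ is updated. Take a polygon with $N\ge3$ vertices that has this pair as a side. As (2) is symmetric in $i$ and $j$, we may write $W=(i,j,v_3,\dots,v_N)$. For $k\ne i,j$, let
$$\beta_k=b(W)-b_{ij}+b_{ik}+b_{kj},$$
computed before the update. The new value of $W$ is $(\max_k\beta_k+\min_k\beta_k)/2$.

If $k$ is not on $W$, then $\beta_k$ is the value of a polygon with $N+1$ vertices, so
$$\beta_k\le\mu(N-1)+c\,\psi(N-1). \tag{9}$$
If $k=v_r$ with $3\le r\le N$, then $\beta_k$ is the sum of the values of the polygons $(j,v_3,\dots,v_r)$ and $(i,v_r,\dots,v_N)$. They have $r-1$ and $N-r+2$ vertices, so
$$\beta_k\le\mu(N-3)+c\,\big[\psi(r-3)+\psi(N-r)\big]. \tag{10}$$
By Lemma 3(b) and $\mu\ge0$, inequality (9) holds in this case too. Hence (9) bounds $\max_k\beta_k$. Taking $r=3$ in (10) gives
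$$\min_k\beta_k\le\mu(N-3)+c\,\psi(N-3).$$
By (5), the new value of $W$ is at most $\mu(N-2)+\rho c\,\psi(N-2)$. The values of all other polygons are unchanged, so $P(c)$ is preserved.

**III.** *One sweep.* If $P(c)$ holds at the start of a sweep, it holds throughout. Consider a polygon with at least three vertices and a missing side. After the last update of one of its sides in this sweep, it satisfies (8) with $\rho c$ in place of $c$. Any other polygon has two vertices or is a cycle of $G$, and satisfies (8) even with $c=0$. Thus $P(\rho c)$ holds after the sweep.

It follows that $\mathbf b^{(s)}$ has property $P(\rho^sc_0)$. Applying (8) to triads gives
$$\tau(\mathbf b^{(s)})-\mu\le\rho^sc_0\sin\omega\le\frac\pi2\rho^s\big(\tau(\mathbf b^{(0)})-\mu\big).$$
The estimates of $\rho_n$ follow from Lemma 3(a) and $\cos\omega\le\exp(-\omega^2/2)$. ∎

**Corollary 1.** *Every entrywise optimal completion minimises the Koczkodaj index over all completions. The minimum is $1-e^{-\mu}$.*

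*Proof.* Algorithm 1 does not move from such a completion, so Theorem 2 implies $\tau=\mu$. ∎

**Remark 3.** A chord splits a cycle $C$ into two cycles whose values add up to $b(C)$ and whose lengths, each reduced by two, add up to $|C|-2$. If $G$ is chordal and not a forest, $\mu$ is therefore attained on a triangle. So a matrix with a chordal graph can be completed without worsening its worst known triad, which is Theorem 11 of Furtado and Johnson (2025). Theorem 2 requires neither chordality nor a special order of the entries.

**Remark 4.** The lexicographic order in Definition 3.1 is essential for Corollary 1. Let $G$ be the path $1,2,\dots,n$ with $a_{i,i+1}=1$, and put $b_{ij}=j-i-1$ for $i<j$. Every triad has $|t|=1$, so no change of a single entry reduces $KI$. Nevertheless, the matrix has a consistent completion.

## 6 The worst case: sharpness of the convergence rate

The slowest convergence already occurs for the matrix of Remark 4, where $\mu=0$.

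**Theorem 3.** *Let $n\ge11$ and $n\equiv3\pmod4$. Let $G$ be the path $1,2,\dots,n$ with $a_{i,i+1}=1$. There is a completion $\mathbf b^{(0)}$ with $\tau(\mathbf b^{(0)})>0$ such that*

*(a) for suitable orders of the sweeps, $\tau(\mathbf b^{(s)})=\rho_n^{\,s}\,\tau(\mathbf b^{(0)})$ for all even $s$;*

*(b) for a suitable fixed order, $\tau(\mathbf b^{(s)})=\rho_n^{\,2s}\,\tau(\mathbf b^{(0)})$ for all $s$.*

*Proof.* The *gap* of a pair $i<j$ is $j-i-1$. A pair is called odd or even according to its gap. The known pairs have gap $0$ and value $\psi(0)=0$.

**I.** *One update.* Declare one parity *active* and the other *passive*. Let $\gamma>0$, and suppose that, for all $i<j$ with gap $x$,

- $b_{ij}=\gamma\psi(x)$ if the pair is passive;
- $b_{ij}$ is either $\gamma\rho\,\psi(x)$ or $\gamma\rho^{-1}\psi(x)$ if the pair is active.

We claim that updating an active pair $i<j$ with gap $x\ge1$ sets it to $\gamma\rho\,\psi(x)$. By homogeneity, assume $\gamma=1$. By (5), it is enough to show that the smallest indirect estimate is $\psi(x-1)$ and the largest is $\psi(x+1)$.

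First let $i<k<j$, and let $y,z$ be the gaps of $ik$ and $kj$, so $y+z=x-1$.

- *Lower bound.* If $y=0$ or $z=0$, the estimate equals $\psi(x-1)$, since the gap $x-1$ is passive. Otherwise, it is at least
$$\rho\,[\psi(y)+\psi(z)]\ge\psi(y)\cos(\omega z)+\psi(z)\cos(\omega y)=\psi(x-1).$$
- *Upper bound for $x\le n-3$.* The estimate is at most $\rho^{-1}[\psi(y)+\psi(z)]\le\psi(x+1)$ by Lemma 3(c).
- *Upper bound for $x=n-2$.* Now $x$ is odd, so the even gap $(n-3)/2$ is passive. If $y=z$, the estimate equals $2\psi((n-3)/2)=\psi(x+1)$ by (4). Otherwise $|y-z|\ge2$, and the estimate is at most
$$\rho^{-1}[\psi(y)+\psi(z)]=\rho^{-1}\psi(n-1)\cos\frac{\omega(y-z)}2\le\psi(x+1).$$

Next let $k>j$; the case $k<i$ is symmetric. The estimate is $b_{ik}-b_{jk}$. If $jk$ has gap $y$, then $ik$ has gap $x+y+1\le n-2$.

- *Lower bound.* Since $(x-1)+y\le n-4$, Lemma 3(c) shows that the estimate is at least
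$$\rho\,\psi(x+y+1)-\rho^{-1}\psi(y)\ge\rho^{-1}\psi(x-1)\ge\psi(x-1).$$
- *Upper bound.* If $y=0$, the estimate equals $\psi(x+1)$. If $y\ge1$, then $\cos(\omega y)\le\rho$ and $\cos(\omega(x+1))\le\cos2\omega\le\rho^2$. Hence $\psi(x+y+1)\le\rho\,\psi(x+1)+\rho^2\psi(y)$, and the estimate is at most
$$\rho^{-1}\psi(x+y+1)-\rho\,\psi(y)\le\psi(x+1).$$

The lower bound is attained at $k=i+1$. The upper bound is attained at $k=j+1$ or $k=i-1$ if $x\le n-3$, and at the middle vertex if $x=n-2$. This proves the claim.

**II.** *The sweeps.* Start with the values $\psi(x)$ on the odd pairs and $\rho\,\psi(x)$ on the even pairs. By Part I with $\gamma=\rho$, updating all odd pairs changes their values to $\rho^2\psi(x)$. By Part I with $\gamma=\rho^2$, updating all missing even pairs afterwards changes their values to $\rho^3\psi(x)$. Hence a sweep in the order (odd, even) multiplies $\mathbf b$ by $\rho^2$, which proves (b).

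For (a), alternate between the orders (even, odd) and (odd, even), beginning with the former. By Part I, the first half of each sweep changes nothing. Two sweeps therefore multiply $\mathbf b$ by $\rho^2$. ∎

Thus $\rho_n$ cannot be replaced by a smaller number in Theorem 2 for these values of $n$. Even with a fixed order, asymptotically $(n^3/16)\log(1/\varepsilon)$ sweeps may be needed to reduce the gap to an $\varepsilon$ fraction.

## 7 Conclusions

We have determined what can be achieved by optimising the missing comparisons one at a time. The process always minimises the Koczkodaj index, and its worst-case number of sweeps grows as the cube of the number of alternatives. On a connected graph, it is guaranteed to find the lexicographically optimal completion exactly when every cycle is dominating. These are the patterns for which the analogues of the kernel and the nucleolus always coincide.

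Some questions remain open. Theorem 2 concerns the worst triad only, and we have not proved a polynomial rate for the convergence of all entries. The path of Theorem 3 is very sparse, so better bounds may hold for denser graphs. Finally, if the graph has a non-dominating cycle, it would be useful to know which groups of entries must be changed together to restore lexicographic optimality.

## References

Ágoston, K. Cs. and Csató, L. (2024). A lexicographically optimal completion for pairwise comparison matrices with missing entries. *European Journal of Operational Research*, 314(3):1078–1086.

Amir, G., Nazarov, F., and Peres, Y. (2025). Convergence rate of $\ell^p$-energy minimization on graphs: sharp polynomial bounds and a phase transition at $p=3$. arXiv:2508.19411.

Bozóki, S., Fülöp, J., and Koczkodaj, W. W. (2011). An LP-based inconsistency monitoring of pairwise comparison matrices. *Mathematical and Computer Modelling*, 54(1-2):789–793.

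Bozóki, S., Fülöp, J., and Rónyai, L. (2010). On optimal completion of incomplete pairwise comparison matrices. *Mathematical and Computer Modelling*, 52(1-2):318–333.

Csató, L. (2024). How to choose a completion method for pairwise comparison matrices with missing entries: An axiomatic result. *International Journal of Approximate Reasoning*, 164:109063.

Csató, L. and Bozóki, S. (2026). Incomplete pairwise comparison matrices and their applications. arXiv:2603.26552.

Davis, M. and Maschler, M. (1965). The kernel of a cooperative game. *Naval Research Logistics Quarterly*, 12(3):223–259.

Duszak, Z. and Koczkodaj, W. W. (1994). Generalization of a new definition of consistency for pairwise comparisons. *Information Processing Letters*, 52(5):273–276.

Furtado, S. and Johnson, C. R. (2025). Completions of pairwise comparison data that minimize the triad measure of inconsistency. arXiv:2510.12351.

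Gan, C. (2026). Consensus time for asynchronous $\ell^p$ relaxation: graph dependence. arXiv:2609.03856.

Koczkodaj, W. W. (1993). A new definition of consistency of pairwise comparisons. *Mathematical and Computer Modelling*, 18(7):79–84.

Maschler, M., Peleg, B., and Shapley, L. S. (1971). The kernel and bargaining set for convex games. *International Journal of Game Theory*, 1:73–93.

Rezaei, J. (2015). Best-worst multi-criteria decision-making method. *Omega*, 53:49–57.

Saaty, T. L. (1977). A scaling method for priorities in hierarchical structures. *Journal of Mathematical Psychology*, 15(3):234–281.

Schmeidler, D. (1969). The nucleolus of a characteristic function game. *SIAM Journal on Applied Mathematics*, 17(6):1163–1170.

Schulman, L. J. and Sinclair, A. (2017). Analysis of a classical matrix preconditioning algorithm. *Journal of the ACM*, 64(2):9.

Stearns, R. E. (1968). Convergent transfer schemes for $N$-person games. *Transactions of the American Mathematical Society*, 134(3):449–459.

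Voráček, V. and Werner, T. (2024). Convergence of some convex message passing algorithms to a fixed point. In *Proceedings of the 41st International Conference on Machine Learning*, PMLR 235. arXiv:2403.07004.
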